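\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\operatorname{Pr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTr}{\mathrm{OPT}_{\mathrm r}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bb}{\boldsymbol{\beta}}

\title{Multi-Level Risk-Averse Decision Making with a Duality Gap\\ Independent of the Number of Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk-averse agent may have to support utility certificates at $K$ outage levels with a single policy. The Lagrangian dual of this problem is known to be exact when the observation has no atoms. For discrete observations, the Shapley--Folkman bound on the duality gap grows linearly with $K$. This paper proves that, for utilities in $[0,1]$ and any observation whose largest atom has probability $p$, the gap is at most $7p$. The bound holds for all outage levels and weights, and even for a continuum of levels, and it is optimal up to the constant. The dual is also shown to decouple across levels once the action is fixed, so that, without atoms, one score generates all the optimal prediction sets up to ties. Finally, matching a randomized policy at every level, rather than on weighted average, costs $\Theta(p\log K)$ in the worst case.
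\end{abstract}

%=============================================
\section{Introduction}
%=============================================

A system that offers several grades of service must often honor all of them with one action. A transmitter, for instance, commits to one power allocation, while it advertises a high rate that is usually available and lower rates that almost never fail. Farzaneh and Simeone~\cite{FS} formalized this requirement. An agent observes $X$, acts without knowing the state $Y$, and maximizes a weighted average of $K$ ordered utility certificates, each subject to its own outage constraint. Their main theorem solves the problem through a Lagrangian dual that separates over the values of $X$.

That theorem requires $X$ to have no atoms, since its proof relies on the convexity of a finite-dimensional Aumann integral. This excludes quantized feedback, categorical features, empirical distributions, and the grid on which the experiments of~\cite{FS} are solved. With atoms the dual need not be exact, and one would expect each added level to enlarge the gap. We show that the gap is instead at most $7p$ for utilities in $[0,1]$, where $p$ is the probability of the largest atom. The number of levels plays no role, and no outage constraint is relaxed.

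The case $K=1$ is due to Kiyani et al.~\cite{KPRH}, and variants with action-conditional guarantees and with counterfactual outcomes appear in~\cite{ZKPH,ZJ}. The strong duality theorem of~\cite{ZKPH} also assumes a continuous observation. For finitely many inputs, the standard tool is the Shapley--Folkman lemma~\cite{AE}. In the form given by Udell and Boyd~\cite[Theorem~1]{UB}, it bounds the gap of the present problem by the total probability of the $K$ largest atoms. For $n$ equally likely inputs this is $K/n$, which is vacuous when $K\ge n$, whereas our bound is $7/n$. The classical bound remains at least as good when $K\le7$. Its refinements use finer measures of non-convexity, approximate representations, or smoothness~\cite{BT,KCA,DX}, and we know of none that removes the dependence on $K$ here. Our proof does not try to preserve the $K$ constraints one by one. It encodes a policy by one convex function of a scalar multiplier, and applies the rounding method of Beck and Fiala~\cite{BF} on a grid adapted to the curvature of this function.

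Section~\ref{sec:formulation} states the problem and constructs nested certificates for a fixed policy. Section~\ref{sec:dual} presents the main theorem, and Section~\ref{sec:sets} derives its consequence for prediction sets. Section~\ref{sec:examples} shows that the bound has the right order, and that a logarithm is unavoidable when the levels are compared one at a time. The proofs are in the appendices.

%=============================================
\section{Problem Formulation}
\label{sec:formulation}
%=============================================

Let the input space $\X$, the state space $\Y$, and the action space $\A$ be standard Borel, and let $(X,Y)\sim P_{XY}$. The utility $u:\A\times\Y\to[0,1]$ is Borel, as are all policies and certificates. For utilities in $[0,u_{\max}]$, every gap below is multiplied by $u_{\max}$. Define
\begin{equation}
p=\max_{x\in\X}P_X(\{x\}),\qquad F(x,a,v)=\Prb[u(a,Y)<v\mid X=x].
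\end{equation}
The \emph{outage} of a certificate $\nu:\X\to[0,1]$ under a policy $a:\X\to\A$ is $\E[F(X,a(X),\nu(X))]$. Fix levels $1>\alpha_1>\cdots>\alpha_K>0$ and positive weights $w_k$ that sum to one. This loses no generality, since merging equal levels and deleting levels of zero weight does not change the value defined next.

\begin{definition}[RA-DPO \cite{FS}]
The risk-averse decision policy optimization problem is
\begin{equation}
\begin{aligned}
\OPT=\sup_{a(\cdot),\,\nu_1(\cdot),\ldots,\nu_K(\cdot)}&\quad\sum_{k=1}^K w_k\E[\nu_k(X)]\\
\text{s.t.}&\quad\E[F(X,a(X),\nu_k(X))]\le\alpha_k,\quad k=1,\ldots,K,\\
&\quad\nu_1(x)\ge\cdots\ge\nu_K(x),\quad x\in\X.
\end{aligned}
\label{eq:primal}
\end{equation}
\end{definition}

We call $(a,\nu_1,\ldots,\nu_K)$ a \emph{design}. A \emph{randomized} policy or design is one for the enlarged input $(X,S)$, where the seed $S$ is uniform on $[0,1]$ and independent of $(X,Y)$. The corresponding optimal value is denoted by $\OPTr$.

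If outage is charged at a price $\lambda\ge0$, the best net value of action $a$ at input $x$ is
\begin{equation}
\phi(x,a,\lambda)=\max_{v\in[0,1]}\{v-\lambda F(x,a,v)\}.
\label{eq:phi}
\end{equation}
The maximum exists because $F$ is non-decreasing and left-continuous in $v$, and hence lower semicontinuous. As a function of $\lambda$, $\phi$ is convex, non-increasing, non-negative, $1$-Lipschitz, and equal to $1$ at $\lambda=0$. The \emph{profile} of a policy, $\Phi_a(\lambda)=\E[\phi(X,a(X),\lambda)]$, has the same properties. For a profile $\Psi$, let
\begin{equation}
V(\Psi,\alpha)=\min_{\lambda\ge0}\{\lambda\alpha+\Psi(\lambda)\}\in[0,1].
\label{eq:V}
\end{equation}
Comparison with $\lambda=0$ shows that the minimum is attained in $[0,1/\alpha]$. The profile determines, to within $p$, what a policy can certify at all levels together.

\begin{lemma}
\label{lem:cert}
Fix a policy $a(\cdot)$. Every certificate with outage at most $\alpha$ satisfies $\E[\nu(X)]\le V(\Phi_a,\alpha)$. Conversely, there are certificates $\{\nu_\alpha\}_{\alpha\in(0,1)}$, pointwise non-decreasing in $\alpha$, such that $\nu_\alpha$ has outage at most $\alpha$ and
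\begin{equation}
\E[\nu_\alpha(X)]\ge V(\Phi_a,\alpha)-p.
\label{eq:cert}
\end{equation}
Moreover, $\nu_\alpha(x)$ attains the maximum defining $\phi(x,a(x),\lambda_\alpha)$, for a price $\lambda_\alpha$ that is non-increasing in $\alpha$.
\end{lemma}

The proof is in Appendix~\ref{app:cert}. What remains is the harder task of choosing the policy that all the levels share.

%=============================================
\section{Dual Formulation}
\label{sec:dual}
%=============================================

In terms of the quantile $Q_t(x;a)=\max\{v\in[0,1]:F(x,a,v)\le1-t\}$, the dual function of~\cite{FS} is, for $\bb\ge\mathbf0$,
\begin{equation}
d(\bb)=\E\Biggl[\,\sup_{\substack{a\in\A\\0\le t_1\le\cdots\le t_K\le1}}\sum_{k=1}^K\bigl(w_kQ_{t_k}(X;a)+\beta_kt_k\bigr)\Biggr]-\sum_{k=1}^K\beta_k(1-\alpha_k).
\label{eq:d}
\end{equation}
Theorem~1 of~\cite{FS} assumes $p=0$ together with the following condition.
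\begin{itemize}
\item[(C)] The set $\A$ is a compact subset of a Euclidean space, and $(a,\mathbf t)\mapsto\sum_kw_kQ_{t_k}(x;a)$ is upper semicontinuous on the domain in \eqref{eq:d} for almost every $x$.
\end{itemize}
It concludes that $d$ has a minimizer $\bb^*$ and that \eqref{eq:primal} has an optimal design, obtained from pointwise maximizers in $d(\bb^*)$.

We work with a simpler dual function, in which the ordering constraint is dropped:
\begin{equation}
D(\bl)=\sum_{k=1}^Kw_k\lambda_k\alpha_k+\E\Biggl[\sup_{a\in\A}\sum_{k=1}^Kw_k\phi(X,a,\lambda_k)\Biggr],\qquad D^*=\inf_{\bl\ge\mathbf0}D(\bl).
\label{eq:D}
\end{equation}
For a given input and action, it involves only $K$ separate scalar problems of the form \eqref{eq:phi}.

\begin{theorem}
\label{thm:main}
The following hold for every $P_{XY}$, every $K$, and all levels and weights.
\begin{enumerate}
\item[(a)] The function $D$ has a minimizer. Every minimizer $\bl^*$ satisfies $\lambda_1^*\le\cdots\le\lambda_K^*$, the multipliers $\beta_k^*=w_k\lambda_k^*$ minimize $d$, and $d(\bb^*)=D^*=\OPTr$.
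\item[(b)] The duality gap satisfies
\begin{equation}
0\le D^*-\OPT\le7p.
\label{eq:gap}
\end{equation}
\item[(c)] Under (C), for every minimizer $\bl^*$ there is a feasible deterministic design of value at least $D^*-7p$ such that, for almost every $x$,
\begin{equation}
a(x)\in\argmax_{a\in\A}\sum_{k=1}^Kw_k\phi(x,a,\lambda_k^*),\qquad
\nu_k(x)\in\argmax_{v\in[0,1]}\{v-\hat\lambda_kF(x,a(x),v)\},
\label{eq:rule}
\end{equation}
with constants $0\le\hat\lambda_1\le\cdots\le\hat\lambda_K$. If $p=0$, one can take $\hat\lambda_k=\lambda_k^*$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For $p=0$, the theorem gives the conclusion of~\cite[Theorem~1]{FS}, and it shows in addition that the ordering of the certificates costs nothing. For $p>0$, a suitable choice among the pointwise maximizers is within $7p$ of the best randomized design. Only part (c) uses the result of~\cite{FS}.

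Since \eqref{eq:gap} does not involve $K$, a whole outage curve can be certified. Let $w$ be any probability measure on $(0,1)$. Let $\OPT(w)$ be the supremum of $\int\E[\nu_\alpha(X)]\,w(d\alpha)$ over policies and families $\{\nu_\alpha\}_{\alpha\in(0,1)}$ that are pointwise non-decreasing in $\alpha$, with $\nu_\alpha$ having outage at most $\alpha$ for every $\alpha$. For Borel functions $\lambda(\cdot)$ with $0\le\lambda(\alpha)\le1/\alpha$, define $D_w(\lambda)$ by replacing the weighted sums in \eqref{eq:D} with integrals against $w$.

\begin{corollary}
\label{cor:cont}
The functional $D_w$ attains its minimum, and $0\le\min D_w-\OPT(w)\le7p$.
\end{corollary}

In particular, a non-atomic input gives zero gap even with a continuum of constraints. The proof is in Appendix~\ref{app:cor}.

%=============================================
\section{Prediction-Set Formulation}
\label{sec:sets}
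%=============================================

By~\cite[Proposition~1]{FS}, an optimal design yields optimal nested prediction sets $C_k^*(x)=\{y:u(a^*(x),y)\ge\nu_k^*(x)\}$. Theorem~\ref{thm:main} shows that these $K$ sets come from a single score. Let $v^-(x,\lambda)$ be the smallest maximizer in \eqref{eq:phi} for the action $a^*(x)$, and define, with $\inf\emptyset=\infty$,
\begin{equation}
R(x,y)=\inf\{\lambda\ge0:u(a^*(x),y)\ge v^-(x,\lambda)\}.
\end{equation}
This is the price of outage at which state $y$ becomes covered. A multiplier-valued score is also used in~\cite{ZKPH}, for action-conditional coverage at one level.

\begin{proposition}
\label{prop:score}
Let $p=0$, let $(a^*,\nu_1^*,\ldots,\nu_K^*)$ be any optimal design, and let $\bl^*$ minimize $D$. For every $k$ and almost every $x$,
\begin{equation}
\{y:R(x,y)<\lambda_k^*\}\subseteq C_k^*(x)\subseteq\{y:R(x,y)\le\lambda_k^*\}.
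\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:cor}. Up to ties, the optimal hierarchy therefore consists of one score and $K$ thresholds, which is the form calibrated by nested conformal prediction~\cite{GKR}. The shared action is essential here, since optimal single-level sets need not be nested as the level varies~\cite{KPRH}.

%=============================================
\section{Examples and Pareto Frontiers}
\label{sec:examples}
%=============================================

We first show that the order of \eqref{eq:gap} cannot be improved. Let $X$ be uniform on $n$ points, so that $p=1/n$. Let there be one action, with utility $Y\in\{0,1\}$ independent of $X$ and $\Prb[Y=0]=\gamma\in[\alpha_1,1]$. Each input with a positive certificate contributes outage $\gamma/n$, so $\OPT=\sum_kw_k\lfloor n\alpha_k/\gamma\rfloor/n$. Since $\phi=\max\{1-\lambda\gamma,0\}$, we have $D^*=\sum_kw_k\alpha_k/\gamma$, and thus
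\begin{equation}
D^*-\OPT=p\sum_{k=1}^Kw_k\bigl(n\alpha_k/\gamma-\lfloor n\alpha_k/\gamma\rfloor\bigr).
\end{equation}
If all levels are slightly below $\gamma/n$, the gap approaches $p$. The best constant in \eqref{eq:gap} therefore lies between $1$ and $7$ for every $K$. If instead the levels and weights are prescribed, averaging uniformly over $1/\gamma\in[1,1/\alpha_1]$ shows that some $\gamma$ gives a gap of at least $(1/2-o(1))p$ as $n\to\infty$.

Varying the weights traces the supported Pareto frontier studied numerically in~\cite{FS}. By Theorem~\ref{thm:main}, randomization raises each weighted optimum by at most $7p$. A stronger requirement is that a deterministic design match a given randomized design at every level. Its cost is
\begin{equation}
\Gamma=\sup_{\text{randomized}}\ \inf_{\text{deterministic}}\ \max_{1\le k\le K}\bigl(\E[\nu_k^{\mathrm r}(X,S)]-\E[\nu_k(X)]\bigr),
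\end{equation}
where the supremum and infimum are over feasible designs, with certificates $\nu_k^{\mathrm r}$ and $\nu_k$, respectively.

\begin{theorem}
\label{thm:pareto}
Let $L=1+\lceil\log_2(1/\alpha_K)\rceil$. Every instance satisfies
\begin{equation}
\Gamma\le\bigl(16+6\log_2\min\{K,L^2\}\bigr)\,p.
\label{eq:pareto}
\end{equation}
Conversely, for each $n=3^\kappa$ with integer $\kappa\ge1$, there is an instance with two actions, $p=1/n$, $K=12n$, and $\alpha_k=(2n)^{-k}$, for which $\Gamma\ge\kappa p/36$.
\end{theorem}

The proof is in Appendix~\ref{app:pareto}. In these instances both $\log K$ and $\log L$ are of order $\kappa$, so the dependence of \eqref{eq:pareto} on each is sharp. Consequently, Theorem~\ref{thm:main} cannot be proved by approximating every randomized design to within $O(p)$ at all levels.

%=============================================
\section{Conclusion}
%=============================================

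We have shown that the dual approach to multi-level risk-averse decision making applies to arbitrary input distributions. Its error is at most a constant times the largest atom, however many levels are imposed, while a level-by-level guarantee costs a further logarithmic factor. The best constant in Theorem~\ref{thm:main} remains open. Our results also assume that $P_{XY}$ is known, and they do not quantify the loss incurred when the score in Proposition~\ref{prop:score} is estimated from data.

\appendix

%=============================================
\section{Proof of Lemma~\ref{lem:cert}}
\label{app:cert}
%=============================================

The first claim follows by taking expectations in $\nu\le\phi+\lambda F(\nu)$ and minimizing over $\lambda$. Here and below, we omit the arguments $(x,a(x))$.

Let $v^-(x,\lambda)$ and $v^+(x,\lambda)$ be the smallest and largest maximizers in \eqref{eq:phi}. By left-continuity, the maximum of $v-\lambda F(v)$ over any closed interval is a supremum over its left endpoint and its rational points. Hence $\phi$ and $v^\pm$ are Borel. The standard monotonicity argument of~\cite{Topkis} gives
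\begin{equation}
v^+(x,\lambda')\le v^-(x,\lambda)\quad\text{whenever }\lambda<\lambda'.
\label{eq:mono}
\end{equation}
Indeed, suppose that $v$ is optimal at $\lambda$, that $v'$ is optimal at $\lambda'$, and that $v'>v$. With $\delta=F(v')-F(v)$, optimality gives $\lambda'\delta\le v'-v\le\lambda\delta$. The second inequality forces $\delta>0$, and then $\lambda'\le\lambda$, a contradiction.

Limits of maximizers are maximizers, because $v-\lambda F(v)$ is jointly upper semicontinuous and $\phi$ is continuous in $\lambda$. Together with \eqref{eq:mono}, this shows that $v^-(x,\lambda')\uparrow v^-(x,\lambda)$ as $\lambda'\downarrow\lambda$, and that $v^+(x,\lambda')\downarrow v^+(x,\lambda)$ as $\lambda'\uparrow\lambda$. Let $O^\pm(\lambda)$ be the outage of $v^\pm(\cdot,\lambda)$. Both functions are non-increasing. The function $O^-$ is right-continuous, since $F$ is left-continuous. The function $O^+$ is left-continuous on $(0,\infty)$, since $F(v^+)=(v^+-\phi)/\lambda$. Also, $\phi\ge0$ implies $O^-(\lambda)\le1/\lambda$. We can therefore define
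\[
\lambda_\alpha=\min\{\lambda\ge0:O^-(\lambda)\le\alpha\},
\]
which is non-increasing in $\alpha$. If $\lambda_\alpha>0$, then $O^+\ge O^->\alpha$ to its left, and so $O^+(\lambda_\alpha)\ge\alpha$.

Identify $\X$ with a Borel subset of $(0,1)$. For $\tau\in[0,1]$, let $\nu^\tau(x)$ equal $v^+(x,\lambda_\alpha)$ if $x<\tau$, and $v^-(x,\lambda_\alpha)$ otherwise. Its outage $o(\tau)$ is non-decreasing and left-continuous, with $o(0)\le\alpha$, and
\begin{equation}
\E[\nu^\tau(X)]=\Phi_a(\lambda_\alpha)+\lambda_\alpha o(\tau).
\label{eq:tau}
\end{equation}
Let $\tau_\alpha$ be the largest $\tau$ with $o(\tau)\le\alpha$, and set $\nu_\alpha=\nu^{\tau_\alpha}$. If $\tau_\alpha=1$, then $\lambda_\alpha=0$ or $o(1)=\alpha$, and \eqref{eq:tau} is at least $V(\Phi_a,\alpha)$. If $\tau_\alpha<1$, then \eqref{eq:tau} is at least $V(\Phi_a,\alpha)$ for every $\tau>\tau_\alpha$. Hence
\[
\E[\nu_\alpha(X)]\ge V(\Phi_a,\alpha)-\Prb[\tau_\alpha\le X<\tau],
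\]
and letting $\tau\downarrow\tau_\alpha$ proves \eqref{eq:cert}.

Finally, let $\alpha'<\alpha$. If $\lambda_{\alpha'}>\lambda_\alpha$, then $\nu_{\alpha'}\le\nu_\alpha$ by \eqref{eq:mono}. If the two prices are equal, the same inequality follows from $\tau_{\alpha'}\le\tau_\alpha$. \qed

%=============================================
\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
%=============================================

\subsection{Rounding a randomized policy}
\label{app:round}

Fix $q>0$ with $q\ge p$, and partition $\X$ into finitely many Borel cells $B_i$ of probability at most $q$. To do so, give finitely many atoms their own cells, so that the remaining atoms fit in one cell, and then subdivide the non-atomic part. For a randomized policy $b(x,s)$, define
\begin{equation}
\psi_{is}(\lambda)=\E\bigl[\mathbf 1\{X\in B_i\}\,\phi(X,b(X,s),\lambda)\bigr].
\end{equation}
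Each $\psi_{is}$ is convex, non-increasing, and $q$-Lipschitz, with values in $[0,q]$ and $\psi_{is}(0)=P_X(B_i)$. The profile of $b$ is $\Psi=\sum_i\int_0^1\psi_{is}\,ds$. Choosing one seed $s_i$ per cell gives the deterministic policy $a(x)=b(x,s_i)$ on $B_i$, with profile $\Phi_a=\sum_i\psi_{is_i}$.

A \emph{mixture} $\theta$ assigns to each cell $i$ a finitely supported probability vector $(\theta_{is})_s$ over seeds. The mean of a bounded random vector in finite dimension lies in the convex hull of the values it takes on any set of probability one. Thus, on each cell, any finite list of averages over the seed can be reproduced by a mixture supported in a prescribed set of full measure.

The next lemma is the argument of Beck and Fiala~\cite{BF}, run with mean-zero steps as in randomized iterated rounding~\cite{Bansal}. We include the proof for the constants.

\begin{lemma}
\label{lem:bf}
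Let $\theta$ be a mixture, and let $f_{is}\in[0,\infty)^J$ satisfy $\|f_{is}\|_1\le q$. There is a random choice of seeds $s_i$ in the support of $\theta$ such that each coordinate of $e=\sum_if_{is_i}-\sum_{i,s}\theta_{is}f_{is}$ satisfies
\[
|e_j|\le2q,\qquad\E[e_j]=0,\qquad\E|e_j|\le q.
\]
\end{lemma}

\begin{proof}
Call a pair $(i,s)$ \emph{floating} if $0<\theta_{is}<1$. Call $j$ \emph{heavy} if the $j$th coordinates of the floating vectors $f_{is}$ sum to more than $2q$. Suppose that $N>0$ pairs are floating. Then fewer than $N/2$ coordinates are heavy, and at most $N/2$ cells contain floating pairs. Hence some nonzero direction, supported on the floating pairs, preserves all sums $\sum_s\theta_{is}$ and all heavy coordinates of $\sum\theta_{is}f_{is}$. The line through $\theta$ in this direction meets the unit cube in a segment. Move to one of its two endpoints, with probabilities that make the step have mean zero. At least one pair stops floating, so repetition ends with one seed per cell.

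Coordinate $j$ is unchanged until it first fails to be heavy. Conditionally on the history at that time, $e_j$ has mean zero and lies in an interval of length at most $2q$. Thus $|e_j|\le2q$, and its variance is at most $q^2$.
\end{proof}

The following lemma is the main step. The rounding errors of the profile can accumulate across many prices, but the grid is chosen so that only six of them can affect the expected value at any one level.

\begin{lemma}
\label{lem:key}
Let $b$ be a randomized policy with profile $\Psi$, let $G\subseteq[0,1]$ have full measure, and let $\Lambda>1$. There is a random choice of seeds $s_i\in G$, with finitely many outcomes, such that the resulting deterministic policy $a$ satisfies
\begin{equation}
\E[V(\Phi_a,\alpha)]\ge V(\Psi,\alpha)-6q\qquad\text{for all }\alpha\in[1/\Lambda,1),
\label{eq:key}
\end{equation}
where the expectation is over the choice of seeds.
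\end{lemma}

\begin{proof}
\emph{The grid.} For an interval $I=[l,r]$ with midpoint $m$, let $\sigma(I)=\Psi(l)-2\Psi(m)+\Psi(r)$. Partition $[0,\Lambda]$ from left to right, ending each interval as soon as $\sigma(I)=2q$ or $\Lambda$ is reached. Since $\sigma(I)\le\Psi(l)-\Psi(r)$, there are finitely many intervals. All of them have $\sigma(I)\le2q$, with equality except possibly for the last.

Split each interval at its midpoint, and let $f_{is}$ list the decreases of $\psi_{is}$ across all the half-intervals. Then $f_{is}\ge0$ and $\|f_{is}\|_1\le q$. Choose a mixture supported in $G$ that reproduces $\int_0^1f_{is}\,ds$ on every cell, and apply Lemma~\ref{lem:bf}. Put $\Delta=\Phi_a-\Psi$. The increment of $\Delta$ across any half-interval is at most $2q$ in absolute value, has mean zero, and has mean absolute value at most $q$. Its positive and negative parts therefore have mean at most $q/2$ each. Since $\Delta(0)=0$, we also have $\E[\Delta(m)]=0$ at every midpoint. This construction does not depend on $\alpha$.

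\emph{Localization.} Fix $\alpha\in[1/\Lambda,1)$. The convex function $h(\lambda)=\lambda\alpha+\Psi(\lambda)-V(\Psi,\alpha)$ is non-negative, and it vanishes somewhere in an interval $I_0$ of the partition. Let $I_{-1}$ and $I_1$ be the left and right neighbors of $I_0$, when they exist. These intervals are not random. Write $I_j=[l_j,r_j]$, with midpoint $m_j$, and set
\[
\xi_j=\Delta(m_j)-\Delta(l_j),\qquad\eta_j=\Delta(r_j)-\Delta(m_j),
\]
with $\xi_j=\eta_j=0$ for a missing neighbor. The function $g=h+\Delta-\Delta(m_0)$ differs from $\lambda\alpha+\Phi_a(\lambda)$ by a constant. It is therefore convex, and
\begin{equation}
V(\Phi_a,\alpha)-V(\Psi,\alpha)=\Delta(m_0)+\min_{[0,\Lambda]}g.
\label{eq:split}
\end{equation}
Suppose that $I_1$ exists and is not the last interval. Since $h$ is non-decreasing on $I_1$,
\[
g(r_1)-g(m_1)=h(m_1)-h(l_1)+2q+\eta_1\ge0.
\]
By convexity, $g$ is then non-decreasing to the right of $r_1$. Similarly, if $I_{-1}$ exists, then $g(l_{-1})-g(m_{-1})\ge2q-\xi_{-1}\ge0$, and $g$ is non-increasing to the left of $l_{-1}$. In all cases, the minimum in \eqref{eq:split} is attained in $I_{-1}\cup I_0\cup I_1$.

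\emph{The local estimate.} For $\lambda$ in an interval $I=[l,r]$ of the partition, convexity gives
\begin{equation}
g(\lambda)\ge2g(m)-g(2m-\lambda)\ge\min\{2g(m)-g(r),\;2g(m)-g(l)\}.
\label{eq:reflect}
\end{equation}
Moreover, $2h(m)-h(r)=h(l)-\sigma(I)\ge-2q$, and likewise $2h(m)-h(l)\ge-2q$. On $I_0$, it follows that $g\ge-2q+\min\{-\eta_0,\xi_0\}$. On $I_1$, we also have $2h(m_1)-h(l_1)\ge0$, so the two terms in \eqref{eq:reflect} are at least
\[
-2q+\eta_0+\xi_1-\eta_1\qquad\text{and}\qquad\eta_0+2\xi_1\ge-2q+\eta_0+\xi_1.
\]
On $I_{-1}$, we have $2h(m_{-1})-h(r_{-1})\ge0$, and the two terms are at least
\[
-\xi_0-2\eta_{-1}\ge-2q-\xi_0-\eta_{-1}\qquad\text{and}\qquad-2q-\xi_0-\eta_{-1}+\xi_{-1}.
\]
Writing $z^+$ and $z^-$ for the positive and negative parts of $z$, we obtain
\[
\min_{[0,\Lambda]}g\ge-2q-|\xi_0|-|\eta_0|-\xi_1^--\eta_1^+-\xi_{-1}^--\eta_{-1}^+.
\]
The right-hand side has mean at least $-2q-2q-4(q/2)=-6q$. Taking expectations in \eqref{eq:split} proves \eqref{eq:key}.
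\end{proof}

\subsection{Parts (a) and (b)}

For a feasible randomized design, the reliabilities $t_k=1-F(\nu_k)$ are ordered, have means at least $1-\alpha_k$, and satisfy $\nu_k\le Q_{t_k}$. Also, $F(Q_t)\le1-t$ implies $Q_t-\lambda(1-t)\le\phi(\lambda)$ for every $t$. These two observations give, for all $\bb,\bl\ge\mathbf0$,
\begin{equation}
\OPT\le\OPTr\le d(\bb),\qquad d(w_1\lambda_1,\ldots,w_K\lambda_K)\le D(\bl).
\label{eq:weak}
\end{equation}

The supremum over $a$ of a bounded Borel function of $(x,a)$ is universally measurable and has universally measurable $\varepsilon$-maximizers~\cite[Propositions~7.47 and~7.50]{BS}. Each such maximizer agrees almost everywhere with a Borel policy. Therefore
\[
D(\bl)=\sup_{\Psi\in\mathcal M}\sum_kw_k\bigl(\lambda_k\alpha_k+\Psi(\lambda_k)\bigr),
\]
where $\mathcal M$ is the convex hull of the profiles of deterministic policies. Every element of $\mathcal M$ is the profile of a randomized policy.

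Fan's minimax theorem~\cite{Fan} allows a minimum over a compact convex set to be exchanged with a supremum over a convex set, provided that the function is convex and lower semicontinuous in the first variable and concave in the second. Applying it on $Z=\prod_k[0,1/\alpha_k]$ yields
\begin{equation}
\min_ZD=\sup_{\Psi\in\mathcal M}\sum_kw_kV(\Psi,\alpha_k).
\label{eq:minimax}
\end{equation}
Given $\Psi\in\mathcal M$, apply Lemma~\ref{lem:key} with $\Lambda=1/\alpha_K$, and average \eqref{eq:key} with the weights $w_k$. Some outcome $a$ then satisfies
\begin{equation}
\sum_kw_kV(\Phi_a,\alpha_k)\ge\sum_kw_kV(\Psi,\alpha_k)-6q.
\label{eq:outcome}
\end{equation}
Lemma~\ref{lem:cert} equips this policy with ordered feasible certificates at a further loss of at most $p$. Letting $q\downarrow p$ gives
\begin{equation}
\min_ZD\le\OPT+7p.
\label{eq:upper}
\end{equation}
The enlarged input $(X,S)$ has no atoms and has the same dual function $D$. For this input, \eqref{eq:upper} reads $\min_ZD\le\OPTr$. Combined with \eqref{eq:weak}, these inequalities prove (b) and all of (a) except the ordering of the multipliers.

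For the ordering, suppose that $j<k$ and $\lambda_j>\lambda_k$. Replace both by $\bar\lambda=(w_j\lambda_j+w_k\lambda_k)/(w_j+w_k)$. By convexity of $\phi$, the expectation in \eqref{eq:D} does not increase. The linear term changes by $w_j(\bar\lambda-\lambda_j)(\alpha_j-\alpha_k)<0$, so $\bl$ was not a minimizer.

\subsection{Part (c)}

Under (C), \cite[Theorem~1]{FS} applies to the input $(X,S)$ and provides an optimal randomized design $(b,\nu_1,\ldots,\nu_K)$. By (a),
\begin{equation}
\begin{aligned}
D^*=\sum_kw_k\E[\nu_k]
&\le\sum_kw_k\bigl(\lambda_k^*\alpha_k+\E[\nu_k-\lambda_k^*F(X,b,\nu_k)]\bigr)\\
&\le\sum_kw_k\bigl(\lambda_k^*\alpha_k+\E[\phi(X,b,\lambda_k^*)]\bigr)\le D(\bl^*)=D^*.
\end{aligned}
\label{eq:chain}
\end{equation}
All the inequalities are thus equalities, and the design satisfies \eqref{eq:rule} almost surely with $\hat\lambda_k=\lambda_k^*$. If $p=0$, the same argument applies to an optimal deterministic design, and the proof is complete.

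If $p>0$, take $q=p$. By Fubini's theorem, there is a set $G$ of full measure such that, for each $s\in G$, the policy $b(\cdot,s)$ satisfies the first inclusion in \eqref{eq:rule} almost everywhere. Every policy produced by Lemma~\ref{lem:key} with this $G$ inherits that property. The profile $\Psi$ of $b$ satisfies $\sum_kw_kV(\Psi,\alpha_k)\ge D^*$, by the first claim of Lemma~\ref{lem:cert} for the input $(X,S)$. An outcome satisfying \eqref{eq:outcome}, equipped with the certificates of Lemma~\ref{lem:cert}, is the required design, with $\hat\lambda_k=\lambda_{\alpha_k}$. \qed

%=============================================
\section{Proofs of Corollary~\ref{cor:cont} and Proposition~\ref{prop:score}}
\label{app:cor}
%=============================================

\begin{proof}[Proof of Corollary~\ref{cor:cont}]
Integrating the first claim of Lemma~\ref{lem:cert} gives $\OPT(w)\le D_w(\lambda)$. The functions $z(\alpha)=\alpha\lambda(\alpha)$ form the weakly compact convex set $\{0\le z\le1\}\subset L^2(w)$. For $\Psi\in\mathcal M$, the functional
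\[
z\mapsto\int\bigl(z(\alpha)+\Psi(z(\alpha)/\alpha)\bigr)\,w(d\alpha)
\]
is convex, and it is norm-continuous by bounded convergence. It is therefore weakly lower semicontinuous. Its minimum is $\int V(\Psi,\alpha)\,w(d\alpha)$, since the smallest minimizer in \eqref{eq:V} is monotone, and hence Borel, in $\alpha$. As in \eqref{eq:minimax}, $D_w$ attains its minimum, and this minimum equals $\sup_{\Psi\in\mathcal M}\int V(\Psi,\alpha)\,w(d\alpha)$.

Now integrate \eqref{eq:key} over $\alpha\ge1/\Lambda$, and use $0\le V\le1$ for the other levels. Selecting the best outcome and applying Lemma~\ref{lem:cert} gives
\[
\int V(\Psi,\alpha)\,w(d\alpha)\le\OPT(w)+6q+p+w\bigl((0,1/\Lambda)\bigr).
\]
It remains to let $\Lambda\to\infty$ and $q\downarrow p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
Since $\OPT=D^*$, the chain \eqref{eq:chain} applies to the given design. Hence $v^-(x,\lambda_k^*)\le\nu_k^*(x)\le v^+(x,\lambda_k^*)$ almost everywhere. If $y\in C_k^*(x)$, the first of these inequalities gives $R(x,y)\le\lambda_k^*$. If $R(x,y)<\lambda_k^*$, then $u(a^*(x),y)\ge v^-(x,\lambda)$ for some $\lambda<\lambda_k^*$. By \eqref{eq:mono}, this is at least $\nu_k^*(x)$.
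\end{proof}

%=============================================
\section{Proof of Theorem~\ref{thm:pareto}}
\label{app:pareto}
%=============================================

\subsection{Upper bound}

We repeatedly halve the number of fractional choices, following Karmarkar and Karp~\cite{KK} and Bohus~\cite{Bohus}. Fix a feasible randomized design, and use the notation of Appendix~\ref{app:round} for its policy. For a mixture $\theta$, let $\Psi_\theta=\sum_{i,s}\theta_{is}\psi_{is}$. Define the \emph{excess} $\rho$ of $\theta$ as the number of its positive entries minus the number of cells. At most $2\rho$ pairs are floating. Given $N$ linear functionals of $\theta$, passing to a vertex of the polytope of mixtures that preserve them, within the support of $\theta$, makes the excess at most $N$.

Start with a mixture that reproduces the $K$ expected certificates and the $K$ outages of the design, and reduce its excess to at most $2K$. By \eqref{eq:phi},
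\begin{equation}
V(\Psi_\theta,\alpha_k)\ge\E[\nu_k^{\mathrm r}(X,S)],\qquad k=1,\ldots,K.
\label{eq:start}
\end{equation}
We now reduce the excess to zero while controlling the change of $\Psi_\theta$ uniformly on $[0,\Lambda]$, where $\Lambda=2^{L-1}\ge1/\alpha_K$.

Suppose that $\rho\ge2$. Let $H$ be the sum of the functions $\psi_{is}$ over floating pairs, and let $M=2\rho q$. Then $H$ is convex, non-increasing, and $M$-Lipschitz, with values in $[0,M]$. Partition $[0,\Lambda]$ into at most $\lfloor\rho/2\rfloor$ intervals, and reduce the excess to at most $\rho/2$ while preserving $\Psi_\theta$ at their right endpoints. The value at $0$ is preserved automatically. The change in $\Psi_\theta$ has the form $\sum c_{is}\psi_{is}$, summed over floating pairs with $|c_{is}|\le1$, and it vanishes at all endpoints. With bars denoting piecewise linear interpolation at these endpoints, convexity gives
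\[
\Bigl|\sum c_{is}\psi_{is}\Bigr|=\Bigl|\sum c_{is}(\psi_{is}-\bar\psi_{is})\Bigr|\le\bar H-H.
\]
We choose the partition according to the size of $\rho$.

If $\rho>2L^2$, begin with the $L$ blocks $[0,1],[1,2],[2,4],\ldots,[\Lambda/2,\Lambda]$. On a block of length $c$, the right derivative satisfies $-M/c\le H'\le0$. This follows from the Lipschitz bound on the first block and from convexity on the others. The increasing function $\lambda/c+cH'(\lambda)/M$ thus varies by at most $2$ on the block. Let $t=\lfloor\rho/(2L)\rfloor\ge\rho/(4L)$, and cut the block into at most $t$ intervals, on whose interiors this function varies by at most $2/t$. On each interval, the length times the variation of $H'$ is at most $M/t^2$. The interpolation error of a convex function is at most a quarter of this product, so
\[
\bar H-H\le\frac{M}{4t^2}\le\frac{8qL^2}{\rho}.
\]
Since $\rho$ at least halves in each round, all rounds of this kind contribute at most $8q$ in total.

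If $2\le\rho\le2L^2$, use $\lfloor\rho/2\rfloor\ge\rho/3$ intervals across which $H$ decreases by equal amounts. Then $\bar H-H\le3M/\rho=6q$. There are at most $1+\log_2\min\{K,L^2\}$ such rounds. Finally, if $\rho=1$, choosing either remaining seed changes $\Psi_\theta$ by at most $q$.

We arrive at a deterministic policy whose profile is within $(15+6\log_2\min\{K,L^2\})q$ of the profile in \eqref{eq:start}, uniformly on $[0,\Lambda]$. The same bound holds for the change in $V(\cdot,\alpha_k)$ at every level. Applying Lemma~\ref{lem:cert} and letting $q\downarrow p$ proves \eqref{eq:pareto}.

\subsection{Lower bound}

We use the following theorem of Newman and Nikolov~\cite[Theorem~1]{NN}. For $n=3^\kappa$, there are three permutations of $\{1,\ldots,n\}$ such that, for every $\chi:\{1,\ldots,n\}\to\{-1,1\}$, the sum of $\chi$ over some prefix of one of them has absolute value at least $\kappa/3+1$. These permutations were used earlier to obstruct rounding in bin packing~\cite{EPR}.

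Form a list of $K=12n$ pairs $(x_j,\epsilon_j)$ by running through each permutation four times, with the signs $+1,-1,-1,+1$ on the four passes. Every pair $(x,\epsilon)$ occurs six times. The partial sums $T_j=\sum_{i\le j}\epsilon_i\chi(x_i)$ return to zero after every two passes. They equal the prefix sums of a permutation during its first pass, and their negatives during its third. Hence $\min_jT_j\le-\kappa/3$ for every $\chi$.

Let $X$ be uniform on $\{1,\ldots,n\}$, let $\A=\{-1,1\}$, and let $Y=(X,W)$ with $W$ uniform on $[0,1]$ and independent of $X$. Put $\gamma_j=(2n)^{j-K-1}$ for $1\le j\le K+1$, so that $\gamma_j=\alpha_{K+1-j}$ for $j\le K$. Define
\[
u(a,(x,\omega))=\tfrac16\,\#\{i\le K:(x_i,\epsilon_i)=(x,a),\ \gamma_i<\omega\},\qquad
c_j(x,a)=\tfrac16\,\#\{i\le j:(x_i,\epsilon_i)=(x,a)\}.
\]
The certificates $c_j$ are non-decreasing in $j$, and $u\ge c_j$ whenever $W>\gamma_j$. A uniformly random action with these certificates is therefore a feasible randomized design. Its expected certificate at level $\gamma_j$ is $j/(12n)$.

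Now let $\chi$ be a deterministic policy. Since $u\le c_j$ whenever $W\le\gamma_{j+1}$, a certificate that exceeds $c_j(x,\chi(x))$ at even one input has outage at least $\gamma_{j+1}/n=2\gamma_j$. A feasible certificate at level $\gamma_j$ thus has mean at most
\[
\E[c_j(X,\chi(X))]=\frac{j+T_j}{12n}.
\]
Choosing $j$ with $T_j\le-\kappa/3$ gives $\Gamma\ge\kappa/(36n)$. \qed

\end{document}
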